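# Limit Distributions of Convex Boundary Estimators under Clutter and Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concave function $g$ of $p$ variables is to be estimated from $n$ independent points that fall on both sides of its graph. Across the graph there is a jump, either in the density of the points or in the mean of a noisy label. The counterpart of the convex hull is then the excess-mass, least squares or empirical risk estimator over all concave functions. We study it at a point near which $g$ is twice continuously differentiable with nonsingular Hessian. We prove that its error is $O_P(n^{-2/(p+2)})$, with exponential tails, in every dimension and at every noise level. We obtain its limit distribution at every noise level when $p=1$, and below a fixed positive noise level when $p\ge2$. For the density model we also introduce a linearized estimator, which uses a pilot estimate. It has a limit distribution in every dimension and for every size of the jump, for all but countably many thresholds inside the jump. All these limits depend on $g$ only through the determinant of its Hessian.

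*Key words and phrases.* Convex hull, frontier, outliers, excess mass, edge estimation, classification, percolation.

*AMS subject classifications.* Primary 62G05, 62G20; secondary 60D05.

## 1 Introduction

Let $g:[0,1]^p\to[0,1]$ be continuous and concave, and put $G=\{(x,y):0\le y\le g(x)\}$. We observe i.i.d. triples $(X_i,Y_i,W_i)$, $i=1,\dots,n$, where $(X_i,Y_i)\in[0,1]^{p+1}$ and $W_i$ is a real weight. This paper concerns the estimator $\hat g$ that maximizes

$$M_n(h)=\sum_{i=1}^n W_i\,I\{Y_i\le h(X_i)\}-n\lambda\int h \tag{1.1}$$

over concave functions $h$, in the following two models.

*Model I (clutter).* Here $W_i=1$ and $\lambda>0$. The density of the points is greater than $\lambda$ in $G$ and smaller than $\lambda$ outside. Thus $g$ is the edge of a cluster, or a production frontier observed with a fixed proportion of outliers. The criterion is the excess mass of Hartigan (1987). For Poisson data with intensities $nf_0$ in $G$ and $nf_1$ outside, the choice $\lambda=(f_0-f_1)/\log(f_0/f_1)$ gives maximum likelihood.

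*Model II (labels).* Here $\lambda=0$, and the mean of $W_i$ is positive in $G$ and negative outside. If $W_i=\pm1$, then $\hat g$ minimizes the number of misclassifications. If $(W_i+1)/2$ is the grey level in a noisy image of $G$, then $\hat g$ is the least squares edge estimator.

When all points lie in $G$, one uses their convex hull. Its limit distribution was found by Gijbels, Mammen, Park and Simar (1999) for $p=1$, and by Jeong and Park (2004) for all $p$; see also Kneip, Simar and Wilson (2008). Jeong and Park map the boundary to a paraboloid, which leaves a single unknown scale factor. They name classification, cluster analysis and image reconstruction as related problems. Their theorem, however, allows no observation on the wrong side of the boundary.

For data on both sides, the theory of convex set estimators has dealt with global losses, mainly the volume of the symmetric difference. See Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), Polonik (1995), Tsybakov (1997), the survey of Brunel (2018), and Han (2021) for rate optimality in general dimension. Limit laws are known for parametric jump boundaries (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). Local likelihood methods are studied by Hall, Peng and Rau (2001), and cube-root limits for level sets of smooth densities by Nolan (1991) and Berthet and Einmahl (2022). We know of no pointwise limit law for $\hat g$, even when $p=1$, and of no proof of the pointwise rate $n^{-2/(p+2)}$.

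The difficulty is that $\hat g$ is not visibly local. A facet of a convex hull is certified by one empty cap. In (1.1), the decision to keep a point changes the cost of keeping its neighbours, and such effects could travel along the whole boundary.

Our results hold at a point of nonzero curvature.

- Theorem 1 gives the pointwise rate for all $p$ and all noise levels.
- Theorem 2 gives the limit law, with convergence in total variation. For $p\ge2$ it requires the noise to lie below a constant that does not depend on $n$. Its noise-free case is the limit law of Jeong and Park.
- Theorem 3 removes the noise restriction in Model I for a linearized estimator, outside a countable set of thresholds.

Whether $\hat g$ itself has a limit law for $p\ge2$ under heavy noise remains open.

We use the canonical transformation of Jeong and Park, and several ideas from other fields. The iteration over scales follows the regularity theory of Avellaneda and Lin (1987) and Armstrong and Smart (2016); Calder and Smart (2020) use barriers for random convex hulls. The uniqueness argument is a form of disagreement percolation (van den Berg and Maes, 1994). Theorem 3 uses the paraboloid growth process (Calka, Schreiber and Yukich, 2013), submodular comparison (Topkis, 1978), and the principle that an ordered family has only countably many points of non-uniqueness, as in Lebowitz and Martin-Löf (1972).

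Section 2 contains the theorems and their proofs. Section 3 treats bias correction and confidence intervals.

## 2 Main results

**2.1. Definitions and basic properties.** We write $|A|$ for Lebesgue measure, $B(x,R)$ for a closed ball in $\mathbb R^p$, and $\{h<y\le h'\}$ for the region between two graphs. The *roof* of a set is the upper boundary of its convex hull. A *vertex* of a concave function is an extreme point of its subgraph lying over the interior of its domain. Observations of weight zero are discarded. Positive constants $c,C$ may change from line to line.

Among the continuous concave $h\ge0$ that maximize (1.1), let $\hat g$ be one with the smallest integral. To see that it exists, replace any $h$ by the roof of $[0,1]^p\times\{0\}$ and the positively weighted observations on or below $h$. This does not decrease $M_n$ and does not increase $h$. So $\hat g$ is the convex-hull estimator of a subsample, and $0\le\hat g\le1$.

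ASSUMPTION (A1). The pair $(X_i,Y_i)$ has a bounded density $f$. The law $Q_z$ of $W_i$ given $(X_i,Y_i)=z$ satisfies $\sup_z\int e^{c|w|}Q_z(dw)<\infty$ for some $c>0$. The function $m(z)=f(z)\int w\,Q_z(dw)-\lambda$ is positive a.e. in $G$ and negative a.e. in $[0,1]^{p+1}\setminus G$. □

PROPOSITION 1. *Assume (A1). For each compact $K\subset(0,1)^p$ and $t>0$, we have $P(\sup_K|\hat g-g|>t)\le Ce^{-cn}$.*

PROOF. Concave functions with values in $[0,1]$ are uniformly Lipschitz near $K$. If $\sup_K|h-g|>t$, the region between $h$ and $g$ therefore has volume bounded away from zero. The same is true of the integral of $|m|$ over it, which equals $n^{-1}E\{M_n(g)-M_n(h)\}$.

Divide the unit cube into cells of side $\eta$. The boundary of a convex set meets $O(\eta^{-p})$ cells. By Bernstein's inequality, outside an event of probability $Ce^{-cn}$, the total positive and total negative weights in every cell are within $n\eta^{p+2}$ of their means. In that case $\sup_h|M_n(h)-EM_n(h)|=O(n\eta)$. Take $\eta$ small. □

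**2.2. The pointwise rate.** Fix $x_0\in(0,1)^p$ with $0<g(x_0)<1$, and let $z_0=(x_0,g(x_0))$.

ASSUMPTION (A2). As $z\to z_0$ within $G$, we have $f(z)\to f_0>0$ and $Q_z\to Q_0$ in total variation, and $m(z)$ has a positive limit. As $z\to z_0$ from outside $G$, we have $f(z)\to f_1$ and $Q_z\to Q_1$ in total variation, and $m(z)$ has a negative limit. In Model II, $f_1=f_0$. □

ASSUMPTION (A3). The function $g$ is $C^2$ near $x_0$, and $\Lambda=-\nabla^2g(x_0)/2$ is positive definite. □

Put

$$\kappa=(\det\Lambda/f_0^2)^{1/(p+2)},\qquad s=n^{2/(p+2)}/\kappa,\qquad \beta=f_1/f_0,\qquad \ell=\lambda/f_0 .$$

We pass to the canonical coordinates

$$x'=s^{1/2}\Lambda^{1/2}(x-x_0),\qquad y'=s\{y-g(x_0)-\nabla g(x_0)^T(x-x_0)\} \tag{2.1}$$

and drop the primes. The Jacobian is $nf_0$. Let $g_n$ and $h_n$ be the images of $g$ and $\hat g$. Then $h_n(0)=s\{\hat g(x_0)-g(x_0)\}$, and $g_n$ converges locally uniformly to $q(x)=-|x|^2$.

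A locally finite set of points $z_i$ with weights $W_i$ defines the signed measure $M=\sum W_i\delta_{z_i}-\ell\cdot\mathrm{Leb}$, whose negative part we call $M^-$. Let $h$ be continuous and concave on a ball. A *competitor* is a concave $h'$ that agrees with $h$ near the boundary of the ball. Its *gain* is

$$M\{h<y\le h'\}-M\{h'<y\le h\}.$$

We call $h$ *optimal* if no competitor has positive gain, and no competitor of zero gain has a smaller integral. Optimality passes to smaller balls, and $h_n$ is optimal on every ball in its domain.

We first argue deterministically. Let $\gamma$ be a $C^2$ function with $I\le-\nabla^2\gamma\le3I$; it will be $g_n$ or $q$. Fix a smooth $\chi:\mathbb R^p\to[0,1]$ equal to $0$ on $B(0,3/4)$ and to $1$ outside $B(0,7/8)$. Take $\varepsilon\le2^{-12}$ so small that $\varepsilon|\nabla\chi|$ and $\varepsilon\|\nabla^2\chi\|$ are at most $1/4$. The barriers

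$$\psi_\pm(u)=\gamma(u)\pm2\varepsilon R^2\chi((u-x)/R)$$

are then strictly concave. A continuous concave function with

$$|h-\gamma|\le\varepsilon R^2\quad\text{on }B(x,2R) \tag{2.2}$$

has the following three properties.

(F1) *The function $\varphi=h-\gamma$ is $R$-Lipschitz on $B(x,R)$.* Indeed, if $\zeta+\nabla\gamma(u)$ is a supergradient of $h$ at $u$, then $\varphi(u+v)\le\varphi(u)+\zeta^Tv+\frac32|v|^2$. Taking $v=-\sqrt\varepsilon R\,\zeta/|\zeta|$ gives $|\zeta|\le4\sqrt\varepsilon R$.

(F2) *The function $h$ is affine on no segment longer than $R/16$.* On a segment of length $d$, the midpoint value of $\gamma$ exceeds its chord by at least $d^2/8$, so $d^2/8\le2\varepsilon R^2$. It follows that, for $u\in B(x,R)$, the point $(u,h(u))$ is a convex combination of vertices over $B(u,R/16)$.

(F3) *Let $z=(v,y)$ with $v\in B(x,R/2)$ and $h(v)<y\le\gamma(v)$. Then the least concave majorant $h_z$ of $h$ and $z$ is a competitor.* It satisfies (2.2), because $\gamma+\varepsilon R^2$ is a concave majorant. Wherever $h_z>h$, its graph consists of segments from $z$ to points on the graph of $h$. By (F2) these segments lie over $B(v,R/16)$.

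Define the *window*

$$\mathcal W(x,R)=\{(u,y):|u-x|\le R,\ |y-\gamma(u)|\le R^2\}.$$

A *test set* is a set $\{(u,y):|u-x|\le R,\ \varphi_1(u)<y-\gamma(u)\le\varphi_2(u)\}$, where the $\varphi_j$ are $R$-Lipschitz and bounded by $R^2$. It is *upper* if $\varphi_1\ge0$ and *lower* if $\varphi_2\le0$. Given positive $c_0,C_0,\delta$, call $(x,R)$ *regular* if

$$\begin{aligned}
&M(A)\le-c_0|A|+\delta R^{p+2},\quad M^-(A)\le C_0|A|+\delta R^{p+2}&&\text{for all upper }A,\\
&M(A)\ge c_0|A|-\delta R^{p+2}&&\text{for all lower }A.
\end{aligned} \tag{2.3}$$

LEMMA 1. *There is a $\delta>0$, depending only on $p,\varepsilon,c_0,C_0$, with the following property. If $h$ is optimal on $B(x,2R)$ and satisfies (2.2), and $(x,R)$ is regular, then (2.2) holds with $R/4$ in place of $R$.*

PROOF. The competitor $\min(h,\psi_+)$ removes the upper test set $A=\{\psi_+<y\le h\}$. Optimality gives $M(A)\ge0$, so $|A|\le\delta R^{p+2}/c_0$. Suppose that $h-\gamma=tR^2>0$ at a point of $B(x,5R/8)$. By (F1), $A$ contains a cone of height $tR^2$ and radius $tR$. Hence

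$$h-\gamma\le\delta_1R^2\quad\text{on }B(x,5R/8),\qquad \delta_1=C\delta^{1/(p+1)}. \tag{2.4}$$

Next suppose that $\gamma(v)-h(v)=tR^2>0$ at some $v\in B(x,R/2)$, and let $z=(v,\gamma(v))$. The competitor $h_z$ adds a set that is the union of a lower test set $A_0$ and an upper test set $A_1$. By (F3), (2.4) and the concavity of $\gamma$, this set lies below $\gamma+\delta_1R^2$. Thus $|A_1|\le C\delta_1R^{p+2}$. By optimality and (2.3),

$$0\ge M(A_0)+M(A_1)\ge c_0|A_0|-C_0|A_1|-2\delta R^{p+2}.$$

On the other hand $h_z-h$ is $2R$-Lipschitz, so $|A_0|+|A_1|\ge ct^{p+1}R^{p+2}$. Therefore $t^{p+1}\le C(\delta_1+\delta)$. For small $\delta$, both $\delta_1$ and $t$ are at most $\varepsilon/16$. □

From now on $\delta$ is chosen as in Lemma 1.

LEMMA 2. *Let the weighted points form an i.i.d. sample or a Poisson process, and let $D$ be a cube of side $R$. Consider the region where $|y-\gamma|\le R^2$ over the concentric cube of side $3R$. Suppose that in this region*

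- *the intensity and an exponential moment of the weights are bounded;*
- *$EM$ has density at least $c_0$ below $\gamma$ and at most $-c_0$ above $\gamma$;*
- *$EM^-$ has density at most $C_0$.*

*Then, with constants depending only on these bounds and on $p$ and $\delta$,*

$$P\{(x,R)\text{ is not regular for some }x\in D\}\le C\exp(-cR^{p+2}).$$

PROOF. In the coordinates $(u/R,\{y-\gamma(u)\}/R^2)$ the region is a box of fixed size. Divide it into cells of side $\eta$. The boundary of a test set lies in a cylinder and two $1$-Lipschitz graphs, so it meets $O(\eta^{-p})$ cells. Suppose that the total positive and negative weights in every cell are within $\eta^{p+2}R^{p+2}$ of their means. Then $M(A)$ and $M^-(A)$ are within $O(\eta)R^{p+2}$ of their means for all test sets $A$, which gives (2.3) for small $\eta$. Apply Bernstein's inequality to each cell. □

The two lemmas give the rate.

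THEOREM 1. *Assume (A1)–(A3), in either model and for any $p\ge1$. There is a neighbourhood $U$ of $x_0$ such that, for all $n$, $x\in U$ and $t\ge0$,*

$$P\{n^{2/(p+2)}|\hat g(x)-g(x)|>t\}\le C\exp(-ct^{(p+2)/2}).$$

*Moreover, $\sup_U|\hat g-g|=O_P\{(\log n/n)^{2/(p+2)}\}$.*

PROOF. Take $\gamma=g_n$. By (A2) and (A3), there are $\rho,c_0,C_0>0$ for which both lemmas apply whenever $|x|$ and $R$ are at most $\rho\sqrt s$. By Proposition 1, (2.2) holds for $R=\rho\sqrt s$ outside an event of probability $Ce^{-cn}$.

Let $2\le r\le\rho\sqrt s$. Apply Lemma 1 successively at the scales $4^{-j}\rho\sqrt s$ that are at least $r$. If all of them are regular at $x$, then $|h_n-g_n|\le\varepsilon r^2$ on $B(x,r/2)$. Since $n$ is of order $s^{(p+2)/2}$, Lemma 2 bounds the total probability of failure by $C\exp(-cr^{p+2})$. Thus, for $4\varepsilon\le t\le\varepsilon\rho^2s$,

$$P\Big\{\sup_{B(x,1)}|h_n-g_n|>t\Big\}\le C\exp(-ct^{(p+2)/2}),\qquad|x|\le\rho\sqrt s. \tag{2.5}$$

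Smaller $t$, and small $n$, are covered by enlarging $C$. Larger $t$ are covered by Proposition 1, because $|h_n-g_n|\le s$. A union bound gives the last assertion. □

We shall use (2.5) in the following form: for $R\ge1$,

$$\limsup_{n\to\infty}P\Big\{\sup_{B(0,4R)}|h_n-q|>R\Big\}\le\omega_R:=CR^p\exp(-cR^{(p+2)/2}). \tag{2.6}$$

**2.3. Large sample approximation.** Let $\xi$ be a weighted Poisson process on $\mathbb R^{p+1}$. Below $q$ it has rate $1$ and weight law $Q_0$. Above $q$ it has rate $\beta$ and weight law $Q_1$. On a bounded set, the intensity measure of the transformed sample converges in total variation to that of $\xi$, by (A2), (A3) and dominated convergence. The Poisson approximation of the binomial law therefore gives a coupling under which the sample equals $\xi$ on that set with probability tending to one.

The main step is to show that an optimal function for $\xi$ is determined near the origin, whatever it does far away. Call a window *clean* if its points on or below $\gamma$ have positive weights and its points above $\gamma$ have negative weights. In Model I this means that it has no point above $\gamma$.

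LEMMA 3. *(a) Every vertex of an optimal function is one of the weighted points.*

*(b) Let $h$ be optimal on $B(x,2R)$ and satisfy (2.2). Suppose that $\mathcal W(x,R)$ is clean and $\ell|\mathcal W(x,R)|<1$. Then, on $B(x,R/4)$, $h$ equals the roof of those points of the window that lie over $B(x,R/2)$ and on or below $\gamma$.*

PROOF. (a) Truncate the subgraph from below to make it compact. An extreme point of a compact convex set can be strictly separated from the part of the set outside any given neighbourhood of that point. If a vertex were not a weighted point, we could thus cut off a small cap containing no points. This has nonnegative gain and lowers the integral, contrary to optimality.

(b) The competitor $\min(h,\psi_+)$ removes no positive weight. By optimality it equals $h$, so $h\le\gamma$ on $B(x,3R/4)$.

Let $z$ be one of the points in the statement, and suppose that it lies above $h$. By (F3), $h_z$ adds a part of the window that lies below $\gamma$ and contains $z$. The gain is at least the weight of $z$ minus $\ell|\mathcal W(x,R)|$, which is positive in both models. This is impossible, so $h$ is at least the stated roof. The reverse inequality on $B(x,R/4)$ follows from (a) and (F2). □

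We need such windows to surround the origin. In the next condition, $\vartheta_p>0$ is a constant depending only on $p$, which is fixed in the proof of Lemma 4.

CONDITION (N). One of the following holds:

1. $p=1$;
2. Model I holds, with $\ell<\vartheta_p$ and $\beta<\vartheta_p\ell$;
3. Model II holds, and both $\int e^{|w-1|}Q_0(dw)$ and $\int e^{|w+1|}Q_1(dw)$ are less than $1+\vartheta_p$. □

Case 2 covers the maximum likelihood threshold whenever $f_1/f_0$ is below a positive constant. Case 3 covers labels flipped with small probability, and images with Gaussian noise of small variance.

Take $\gamma=q$, and put $R_k=4^kR_0$, where $R_0$ satisfies $\ell|\mathcal W(0,R_0)|<1$. Call $x$ *good* for $\xi$ if $\mathcal W(x,R_0)$ is clean and $(x,R_k)$ is regular for all $k\ge0$.

LEMMA 4. *Under (N), one can choose $c_0,C_0,R_0$ so that, almost surely, every ball is contained in a bounded open set whose boundary consists of good points.*

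PROOF. *Case 1.* In the coordinates $(u,y-q(u))$, the process $\xi$ is stationary and ergodic under integer shifts of $u$. If $0$ is good with positive probability, there are therefore good integers arbitrarily far out on both sides, which suffices.

In Model II, choose $c_0,C_0$ as in Lemma 2. For large $R_0$, all $(0,R_k)$ are regular with positive probability. Conditioning on $\mathcal W(0,R_0)$ being clean, an event of positive probability, amounts to deleting its points of the wrong sign. This preserves (2.3).

In Model I, take $c_0=\min(1-\ell,\ell-\beta)$, $C_0=\ell$ and any admissible $R_0$. For large $K$, the event that $(0,R_k)$ is regular for all $k>K$ has positive probability. So has the event that $\mathcal W(0,R_K)$ is clean and $(0,R_k)$ is regular for all $k\le K$. Indeed, it occurs if that window has no point above $q$ and has enough points in each cell of a fine grid below $q$. Both events are increasing in the points below $q$ and decreasing in those above. Such events are positively correlated, by the Harris–FKG inequality (Last and Penrose, 2017, Theorem 20.4).

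*Cases 2 and 3.* Call a closed cube of the grid $R_k\mathbb Z^p$ *bad* if it contains an $x$ for which $(x,R_k)$ is not regular. For $k=0$, call it bad also if it contains an $x$ for which $\mathcal W(x,R_0)$ is not clean. A point that lies in no bad cube is good. Let $b_k$ be the probability that a cube of level $k$ is bad. We claim that for small $\vartheta_p$ we can arrange

$$\Theta=7^p\sum_{k\ge0}4^{kp}b_k^{1/2}<1. \tag{2.7}$$

In Case 2, apply a dilation $(u,y)\mapsto(tu,t^2y)$ that turns $\ell$ into $1$. It preserves $q$, and the two rates become $1/\ell$ and $\beta/\ell$. Take $c_0=1/2$, $C_0=1$ and a fixed admissible $R_0$. By monotonicity, $b_k$ is at most its value for the rates $2$ and $1/2$, which Lemma 2 bounds for $k\ge1$. For each fixed $k$, $b_k\to0$ as $\vartheta_p\to0$, because the points above $q$ disappear and the cells below $q$ fill up. Dominated convergence gives (2.7).

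In Case 3, take $c_0=1/2$ and $C_0=2$. For $\vartheta_p\le1/2$, Lemma 2 holds with constants depending only on $p$, and a weight has the wrong sign with probability at most $\vartheta_p$. Thus

$$b_k\le C\exp(-cR_k^{p+2})+C\vartheta_pR_0^{p+2}I\{k=0\}.$$

Choose $R_0$ large and then $\vartheta_p$ small. This proves the claim.

Whether a cube is bad depends only on the points over its concentric triple. Join two bad cubes if their triples meet. Since $\sum b_k<\infty$, almost surely each bounded set meets only finitely many triples of bad cubes.

Along a shortest path in this graph, nonconsecutive triples are disjoint. So the cubes in even positions are bad independently, and so are those in odd positions. By the Cauchy–Schwarz inequality, a given path of this kind, with levels $k_i$, is entirely bad with probability at most $\prod b_{k_i}^{1/2}$. A cube of level $k$ has at most $7^p4^{kp}$ possible neighbours at any one level. Hence the expected number of such paths with $j$ steps, starting from a given cube of level $k$, is at most $4^{kp}\Theta^j$. All components are therefore finite.

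Given a ball, add to it all triples in the components whose triples meet it. The resulting compact set has positive distance from the other bad cubes. A small open neighbourhood of it has the required property. □

An *$R$-solution* is a function that is optimal for $\xi$ on $B(0,3R)$ and satisfies $|h-q|\le\varepsilon R^2$ there.

LEMMA 5. *Under (N), almost surely, for each $r$ there is a finite $k(r)$ such that all $R_k$-solutions, for all $k\ge k(r)$, coincide on $B(0,r)$.*

PROOF. We first exclude ties. Let $r'$ be an integer, and let $V,V'$ be finite subsets of $\xi$ whose roofs are defined on $B(0,r')$. Suppose that some $z\in V\setminus V'$ is a vertex of the roof of $V$ over the interior of that ball. Almost surely, in all such cases, the two roofs have different integrals over $B(0,r')$. Indeed, fix all coordinates except the height of $z$. The first integral is strictly increasing in that height while $z$ is a vertex, and the second does not depend on it. So at most one height gives equality, and there are only countably many cases.

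Let $O\supset B(0,r)$ be given by Lemma 4. Choose an integer $r'$ with $\bar O$ in the interior of $B(0,r')$, and choose $k(r)$ with $R_{k(r)}\ge4r'$. Let $h$ and $h'$ be solutions at scales $R\ge R'\ge R_{k(r)}$.

At each $x\in\partial O$, repeated use of Lemma 1 gives (2.2) at scale $R_0$ for both functions. By Lemma 3(b) they agree near $x$. We may therefore exchange their restrictions to $O$ without losing concavity. The two exchanges have opposite gains, so both gains vanish. Optimality then gives $\int_O(h-h')=0$.

Let $h''$ equal $h'$ on $O$ and $h$ elsewhere. Being a vertex is a local property, so by Lemma 3(a) the vertices of $h$ and $h''$ belong to $\xi$. By (F2), on $B(0,r')$ each of the two functions is the roof of its finitely many vertices over $B(0,R)$. If $h\ne h''$, these vertex sets differ at a point over $O$, although the integrals agree. This has been excluded. □

THEOREM 2. *Assume (A1)–(A3) and (N). Almost surely there is exactly one concave function $H$ on $\mathbb R^p$ that is optimal for $\xi$ on every ball and satisfies $H(x)+|x|^2=o(|x|^2)$ as $|x|\to\infty$. On every ball, the law of $h_n$ converges to that of $H$ in total variation. In particular,*

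$$n^{2/(p+2)}\{\hat g(x_0)-g(x_0)\}\longrightarrow\kappa H(0)$$

*in total variation, and all moments converge. The law of $H(0)$ has a density and depends only on $p$ and $\theta=(\beta,\ell,Q_0,Q_1)$.*

PROOF. Let $R=R_k\ge1/\varepsilon$, and suppose that $|h_n-q|\le R$ on $B(0,4R)$. Then $h_n$ is $CR$-Lipschitz on $B(0,3R)$. So is every competitor on that ball, since along any chord its slopes lie between those at the two ends. All competitors thus stay in a fixed bounded cylinder.

Couple the sample with $\xi$ on this cylinder. By (2.6), $h_n$ is an $R$-solution for $\xi$ with probability at least $1-\omega_R-o(1)$. Hence $\xi$ has no $R_k$-solution with probability at most $\omega_{R_k}$. This is summable, so $R_k$-solutions exist for all large $k$ almost surely.

By Lemma 5 they define a function $H$, which is optimal on every ball. Under the coupling,

$$\limsup_{n\to\infty}P\{h_n\ne H\text{ on }B(0,r)\}\le\omega_{R_k}+P\{k(r)>k\}.$$

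Letting $k\to\infty$ proves the convergence. The bound (2.5) passes to $H-q$, and the Borel–Cantelli lemma gives the growth condition. Any other function with the stated properties is an $R_k$-solution for all large $k$, and so equals $H$. The moments converge by Theorem 1.

Finally, $(0,H(0))$ is a convex combination of points of $\xi$ with affinely independent projections. There are countably many such combinations. Each has an absolutely continuous height, because its coefficients depend only on the projections. So $H(0)$ has a density. □

REMARK. In Model II with error-free labels $\pm1$, $\hat g$ is the convex-hull estimator based on the points in $G$, and $H$ is the roof of the Poisson points below $q$. Theorem 2 then gives the limit law of Jeong and Park (2004).

**2.4. Arbitrary clutter in any dimension.** In Model I we can dispense with (N) by linearizing the volume term of (1.1). Let $U$ be a closed ball centred at $x_0$ on which $g$ is $C^2$ with negative definite Hessian.

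ASSUMPTION (A4). A pilot estimator $\tilde g$, which may use the same data, converges to $g$ in $C^2(U)$ in probability. The numbers $\eta_n\to0$ satisfy $n^{2/(p+2)}\eta_n\to\infty$ and $P(\sup_U|\tilde g-g|\le\eta_n)\to1$. □

To obtain a pilot, take any estimator whose uniform error near $U$ is $O_P(n^{-c})$. For small $U$, Theorem 1 supplies one. Convolve it with a smooth, symmetric, compactly supported kernel of bandwidth $\eta_n=1/\log n$.

The *candidates* are the observations with $X_i\in U$ and $Y_i\le\tilde g(X_i)+2\eta_n$. For a set $S$ of candidates, let $h_S$ be the least concave function on $U$ that lies above $S$ and above the *floor* $\tilde g-2\eta_n$. Its profit function is $\pi_S(u)=\max_{x\in U}\{h_S(x)-u^Tx\}$. Let $\check S$ maximize

$$\#S-n\lambda\int_U\pi_S(\nabla\tilde g(x))\,dx, \tag{2.8}$$

and put $\check g=h_{\check S}$. Up to a constant, (2.8) replaces $h(x)$ in the volume term by the height at $x$ of the supporting plane of $h$ with slope $\nabla\tilde g(x)$.

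Since $\pi_S(u)$ is a maximum over $S$, it is submodular in $S$. Given the pilot, $\check S$ can therefore be found with polynomially many evaluations of (2.8) (Grötschel, Lovász and Schrijver, 1981). Let $\check h_n$ be the image of $\check g$ under (2.1).

LEMMA 6. *In Model I, under (A2)–(A4), the bound (2.6) holds for $\check h_n$.*

PROOF. We work on an event, of probability tending to one, on which the pilot is accurate. On it $|\check g-g|\le3\eta_n$, which takes the place of Proposition 1. It remains to prove the conclusion of Lemma 1 for $h=\check h_n$ and $\gamma=g_n$, when $|x|,R\le\rho\sqrt s$.

In canonical coordinates the penalty in (2.8) is $\ell\int\pi_S(u)w_n(u)\,du$ plus a constant. Here $w_n(\nabla\tilde g_n(v))=1/\det(-\nabla^2\tilde g_n(v))$, with $\tilde g_n$ the image of $\tilde g$. Take $\rho$ and $\varepsilon$ small. For $v\in B(x,R)$, the slope $\nabla\psi_\pm(v)$ is then a gradient of $\tilde g_n$ at a point of norm $O(\rho\sqrt s)$, and all Hessians involved are close to $-2I$. We can thus ensure that

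$$\big|\ell\,w_n(\nabla\psi_\pm(v))\det(-\nabla^2\psi_\pm(v))-\ell\big|\le c_0/2. \tag{2.9}$$

Remove from $\check S$ its points in $A=\{\psi_+<y\le h\}$ over $B(x,R)$. The remaining points and the floor lie below the concave function that equals $\min(h,\psi_+)$ on that ball and $h$ elsewhere. If $h(v)>\psi_+(v)$, the profit at slope $\nabla\psi_+(v)$ therefore falls by at least $h(v)-\psi_+(v)$. By a change of variables and (2.9), the penalty falls by at least $(\ell-c_0/2)|A|$. Maximality of $\check S$ gives $M(A)\ge-c_0|A|/2$.

Alternatively, add the points of $A'=\{h<y\le\psi_-\}$ over $B(x,R)$, all of which are candidates. Suppose that the profit rises at slope $u$. Then $\psi_-(v)-u^Tv$ attains its maximum over the ball at a point where $\psi_->h$. This point is interior, so $u=\nabla\psi_-(v)$, and the rise is at most $\psi_-(v)-h(v)$. The penalty thus rises by at most $(\ell+c_0/2)|A'|$, and $M(A')\le c_0|A'|/2$.

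If $(x,R)$ is regular, it follows that $|A|$ and $|A'|$ are at most $2\delta R^{p+2}/c_0$. The cone argument leading to (2.4) now bounds $|h-\gamma|$ by $\varepsilon R^2/16$ on $B(x,R/2)$, for small $\delta$. The iteration in the proof of Theorem 1 completes the proof. □

For $z=(x,y)$ put $t(z)=y+|x|^2$. The profit of $z$ at slope $-2v$ is $t(z)-|x-v|^2+|v|^2$. Let $\xi_R$ consist of the points of $\xi$ with $|x|\le2R$ and $|t(z)|\le R$. For $S\subset\xi_R$ define

$$T_S(v)=\max\Big[-R,\ \max_{z=(x,y)\in S}\{t(z)-|x-v|^2\}\Big].$$

A point affects $T_S$ only within distance $a=\sqrt{2R}$, and $T_S$ is $2a$-Lipschitz. In the next two definitions, $F$ ranges over subsets of $\xi_R$ lying over $B(0,R)$.

- $S$ *resists removal at level $l$* if $\#F\ge l\int(T_S-T_{S\setminus F})$ for all $F\subset S$.
- $S$ *resists addition at level $l$* if $\#F\le l\int(T_{S\cup F}-T_S)$ for all $F$ disjoint from $S$.

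LEMMA 7. *Let $0<l_1<l_2$. There are nonrandom numbers $e_R\to0$ with the following property. If $S_1$ resists addition at level $l_1$ and $S_2$ resists removal at level $l_2$, then $T_{S_2}\le T_{S_1}+e_R$ on $B(0,R/4)$.*

PROOF. Let $\Delta=(T_{S_2}-T_{S_1})_+$ and $J(r)=\int_{B(0,r)}\Delta$. For $a\le r\le R$, let $F$ be the part of $S_2\setminus S_1$ over $B(0,r)$.

On $B(0,r-a)$ we have $T_{S_2\setminus F}\le T_{S_1}$, and hence $T_{S_2}-T_{S_2\setminus F}\ge\Delta$. Also, $T_{S_1\cup F}-T_{S_1}$ is at most $\Delta$ and vanishes outside $B(0,r+a)$. Therefore

$$l_2J(r-a)\le\#F\le l_1J(r+a).$$

Since $\Delta\le2R$, iteration gives $J(R/2)\le C(l_1/l_2)^{\lfloor R/(4a)\rfloor}R^{p+1}$. This tends to zero faster than any power of $R$. As $\Delta$ is $4a$-Lipschitz, the lemma follows. □

THEOREM 3. *For every $p\ge1$ and $\beta\in[0,1)$ there is an at most countable set $\mathcal E\subset(\beta,1)$ with the following property. In Model I, assume (A2)–(A4), $f_1/f_0=\beta$ and $\ell=\lambda/f_0\notin\mathcal E$. Then*

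$$n^{2/(p+2)}\{\check g(x_0)-g(x_0)\}\longrightarrow\kappa Z$$

*in distribution, where the law of $Z$ has a density and depends only on $(p,\beta,\ell)$.*

PROOF. *Step 1: localization.* Fix a large $R$. By Lemma 6, (A4) and the coupling, the following hold together with probability at least $1-\omega_R-o(1)$:

- $|\check h_n-q|\le R$ on $B(0,4R)$;
- the sample points with $|x|\le2R$ and $|t(z)|\le R$ are those of $\xi_R$, and all are candidates;
- the floor lies below $q-R$ on $B(0,2R)$.

On this event put $S=\check S\cap\xi_R$ and

$$T(v)=\pi_{\check S}(-2v)-|v|^2=\max_x\{\check h_n(x)-q(x)-|x-v|^2\}.$$

Let $|v|\le R+a$. The expression in braces is concave in $x$. It is at least $-R$ at $x=v$ and at most $-R$ when $|x-v|=a$, so it is at most $-R$ beyond that sphere. Thus the floor and the points of $\check S\setminus S$ contribute at most $-R$ to $T(v)$. In particular $T=T_S$ on $B(0,R+a)$.

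Let $F\subset\xi_R$ lie over $B(0,R)$. By what was just shown, removing $F$ from $\check S$ lowers $T$ by at least $T_S-T_{S\setminus F}$ everywhere. Adding $F$ raises $T$ by exactly $T_{S\cup F}-T_S$. For the latter we must check that $z=(x,y)\in F$ has no effect when $|x-v|\ge a$. Using the point at distance $a$ from $x$ on the segment to $v$, we get

$$T(v)\ge-R-(|x-v|-a)^2\ge R-|x-v|^2\ge t(z)-|x-v|^2,$$

as required.

In the variable $v$ the penalty has density $\ell2^pw_n(-2v)$, which tends to $\ell$ in probability, uniformly on bounded sets. Fix $l'<\ell<l''$. By maximality of $\check S$, with probability at least $1-\omega_R-o(1)$, the set $S$ resists removal at level $l'$ and resists addition at level $l''$.

Concave duality gives $\check h_n(0)=\min_v\{T(v)+|v|^2\}$. The function minimized is convex, is at most $R$ at $0$, and exceeds $R$ when $a<|v|\le R$. Hence

$$\check h_n(0)=\min_{|v|\le a}\{T_S(v)+|v|^2\}. \tag{2.10}$$

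*Step 2: comparison.* The sequence $\check h_n(0)$ is tight by Lemma 6. Let $\mathcal L(\ell)$ be the set of distribution functions of its subsequential limits, taken over all models and pilots with the given $(p,\beta,\ell)$.

Let $\ell_1<\ell_2$ and $F_j\in\mathcal L(\ell_j)$. Couple the two corresponding sequences of samples with the same $\xi$, and choose $\ell_1<l_1<l_2<\ell_2$. By Step 1, Lemma 7 and (2.10), the second estimate at $0$ exceeds the first by at most $e_R$, with probability at least $1-2\omega_R-o(1)$. Letting the sample sizes and then $R$ tend to infinity gives $F_2\ge F_1$.

For each rational $t$, the intervals $[\inf_{\mathcal L(\ell)}F(t),\ \sup_{\mathcal L(\ell)}F(t)]$ therefore have disjoint interiors as $\ell$ varies. Only countably many of them have positive length. Let $\mathcal E$ collect the corresponding values of $\ell$, over all rational $t$. For $\ell\notin\mathcal E$, the set $\mathcal L(\ell)$ has one element, and convergence follows.

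*Step 3: absolute continuity.* On the event of Step 1, (F2) shows that $\check h_n(0)$ is the height at $0$ of a simplex spanned by points of $\xi_R$ with affinely independent projections. These heights form a finite random set $\Sigma_R$, which almost surely avoids any given null set. For open $A$, the portmanteau theorem gives $P(Z\in A)\le P(\Sigma_R\cap A\ne\emptyset)+\omega_R$. Apply this to a decreasing sequence of open sets that contain a given null set and have measure tending to zero. Then let $R\to\infty$. □

REMARK. A threshold drawn from a continuous distribution on $(f_1,f_0)$, independently of the data, avoids the exceptional set with probability one. We do not know whether $\mathcal E$ is empty.

## 3 Applications in practice

**3.1. Estimation of parameters.** To use Theorem 2 we need $\kappa$ and $\theta$. Let $\tau\to0$ with $n\tau^{p+2}\to\infty$. Second differences of $\hat g$ at $x_0$ with step $\tau$ estimate the Hessian consistently. Indeed, by Theorem 1 and (A3) their error is $O_P(n^{-2/(p+2)}\tau^{-2})+o(1)$.

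Next take the two cubes of side $\tau$ centred at $(x_0,\hat g(x_0)\mp\sqrt\tau)$, with the heights rounded to multiples of $\tau$. With probability tending to one, the first lies in $G$ and the second outside it. Their counts, divided by $n\tau^{p+1}$, are consistent for $f_0$ and $f_1$. This follows from Bernstein's inequality and a union bound over the $O(1/\tau)$ possible positions. In Model II, the labels in the same cubes give consistent estimates of flip probabilities, or of Gaussian means and variances. We obtain consistent estimators $\hat\kappa$ and $\hat\theta$ in these cases. Since the inequalities in (N) are strict, $\hat\theta$ satisfies (N) with probability tending to one whenever $\theta$ does.

**3.2. Bias correction and confidence intervals.** Write $H_\theta$ for the limit in Theorem 2. Each admissible $\theta$ arises from a model with a quadratic boundary and with $f$ and $Q_z$ constant on either side. So the law of $H_\theta(0)$ can be simulated by applying the estimator to large artificial samples from that model. Let $\hat\mu$ be its mean and $\hat q_\alpha$ its $\alpha$-quantile, both at $\theta=\hat\theta$.

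COROLLARY 1. *Assume the conditions of Theorem 2. Let $\hat\kappa$ and $\hat\theta$ be consistent, the weight laws converging in total variation with a bounded exponential moment. Suppose that $\hat\theta$ satisfies (N) with probability tending to one. Then*

$$n^{2/(p+2)}\{\hat g(x_0)-n^{-2/(p+2)}\hat\kappa\hat\mu-g(x_0)\}\longrightarrow\kappa\{H(0)-EH(0)\}$$

*in distribution, and the interval*

$$\big[\hat g(x_0)-n^{-2/(p+2)}\hat\kappa\,\hat q_{1-\alpha/2},\ \ \hat g(x_0)-n^{-2/(p+2)}\hat\kappa\,\hat q_{\alpha/2}\big]$$

*covers $g(x_0)$ with probability tending to $1-\alpha$.*

PROOF. Let $\theta_j\to\theta$ in the stated sense, with each $\theta_j$ satisfying (N). In Model I, apply dilations tending to the identity to make $\ell_j=\ell$. The Poisson processes then converge in total variation on bounded sets.

By Lemmas 1 and 2, the functions $H_{\theta_j}-q$ satisfy (2.5) with common constants for large $j$; their growth condition starts the iteration. The proof of Theorem 2 thus applies with $H_{\theta_j}$ in place of $h_n$. So $H_{\theta_j}(0)$ converges in law to $H_\theta(0)$, and the means converge. The distribution functions converge uniformly, because the limit is continuous. Both assertions now follow from Theorem 2. □

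The interval is thus asymptotically exact at every noise level when $p=1$. For $p\ge2$ its justification depends on the constant $\vartheta_p$, which we have shown to be positive but have not evaluated.
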